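# Tight Bounds for Two-Agent Combinatorial Contracts with Supermodular Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a principal who writes linear contracts for a small team. Each agent chooses a set of hidden, costly actions, and the probability of success is a monotone supermodular function of the team's $m$ actions. Ezra, Feldman, Molina and Schlesinger showed that, for two agents, no deterministic polynomial-time algorithm achieves a finite approximation unless P = NP.

We prove an unconditional lower bound with the optimal exponent. For two agents, a randomized algorithm needs $\Omega(2^{m/2})$ value, demand or equilibrium queries to find any contract of positive utility with constant probability. Conversely, $2^{m/2}\,\mathrm{poly}(m)$ value queries suffice to find an optimal contract. Deciding whether positive utility is possible is NP-complete even when the reward is the induced edge weight of a bipartite graph. Finally, for every fixed number $n\ge2$ of agents, additive error $\varepsilon$ requires $\Omega(\varepsilon^{-(n-1)})$ queries on instances with $O(\log^2(1/\varepsilon))$ actions. This bound is tight up to a factor polynomial in $m$ and $\log(1/\varepsilon)$.

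## 1 Introduction

Contract theory asks how to pay for effort that cannot be observed. In the combinatorial model of Dütting, Ezra, Feldman and Kesselheim [3], a principal (she) hires an agent (he) who may take any set $S$ of costly actions. The project succeeds with probability $f(S)$, and a contract promises the agent a share of the reward. In the multi-agent version [4], the $m$ actions are divided among $n$ agents. The principal chooses a share for each agent, together with an equilibrium of the resulting game. Maximizing her utility is the *Optimal Contract Problem*.

Complementary actions are modeled by a supermodular $f$. With one agent, the problem is then solvable in polynomial time [2, 5]. With many agents, it is NP-hard to approximate [2]. Ezra, Feldman, Molina and Schlesinger [7, Theorem 1] recently showed that two agents suffice for hardness: unless P = NP, no deterministic polynomial-time algorithm achieves a finite approximation factor.

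Their theorem leaves the amount of hardness open. The reduction spends $\Theta(k^2)$ actions on a Subset Sum instance with $k$ items, so it gives a time bound of only $2^{\Omega(\sqrt m)}$ under the Exponential Time Hypothesis (ETH). Its rewards are cubic polynomials, which polynomially many value queries reveal completely. Exponential query lower bounds are known for other classes, including submodular rewards with one agent [6], gross substitutes with two agents [7], and ultra rewards with many agents [8]. For supermodular rewards, this leads to the following question.

> *How much does a second agent add to the complexity of finding a good contract?*

We show that the query complexity rises from polynomial to $2^{m/2}$, up to a polynomial factor. The answer is the same for exact optimization and for every finite approximation factor.

### 1.1 Our Framework

Our lower bounds come from one simulation lemma. A *threshold program* is a sequence of steps, each of which compares one agent's share with a threshold. The threshold falls as earlier steps succeed, and the program accepts if its last step succeeds.

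We turn such a program into a supermodular instance with one action per step and some auxiliary actions. If the program accepts a contract, the greatest equilibrium has large reward. If it rejects a slight upward rounding of a feasible contract, no agent does anything in any equilibrium. With suitable parameters, only $n+2$ auxiliary actions are needed, whatever the length of the program. This is what lets us determine the exponent for two agents.

### 1.2 Our Results

All rewards are normalized, monotone and supermodular. An *equilibrium query* at a feasible contract returns all of its equilibria (see Section 2). Table 1 compares our results with [7].

**Oracle Rewards (The Optimal Exponent).** Our main result uses no complexity assumption and covers randomized algorithms.

**Theorem 1** (Two-agent query complexity; Theorems 4.1 and 4.2). *Consider two agents and $m\ge7$ actions. For every randomized algorithm making at most $Q$ value, demand and equilibrium queries, there is an instance with positive optimum on which it finds a contract of positive utility with probability at most $8(Q+1)2^{-m/2}$. Conversely, a deterministic algorithm finds an optimal contract with $2^{m/2}\,\mathrm{poly}(m)$ value queries.*

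With $Q$ queries, the approximation ratio in expectation is therefore at least $2^{m/2}/(8(Q+1))$. Sampling achieves ratio $\max\{1,2^{m/2}/Q\}$ with $Q\cdot\mathrm{poly}(m)$ queries.

For fixed $n\ge3$, we prove a lower bound of order $\binom{n}{\lfloor n/2\rfloor}^{m/n}$ and an upper bound of $2^{(1-1/n)m}\mathrm{poly}(m)$. Both exponents tend to that of exhaustive search as $n$ grows, but they do not match. We leave this gap open.

**Explicit Rewards (Hardness for Bipartite Graphs).** A *bipartite graph reward* is the total weight of the edges induced by $S$ in a nonnegatively weighted bipartite graph, where each agent owns one side. For these rewards, [7] obtains a gap of $2^{\Theta(\sqrt m)}$, and passes to degree three to make the gap infinite. We obtain an infinite gap at degree two, with linearly many actions.

**Theorem 2** (Graph rewards; Theorem 5.1). *For two agents and a bipartite graph reward, deciding whether the optimum is positive is NP-complete. Under ETH, no deterministic algorithm achieves a finite approximation in time $2^{o(m)}$ times a polynomial in the input size.*

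For rewards given by circuits, the exponent $m/2$ is optimal under the Strong Exponential Time Hypothesis (Corollary 5.2).

**Additive Approximation (The Optimal Dependence on the Error).** For fixed $n$, the additive scheme of [7] evaluates $O(\varepsilon^{-n})$ contracts. The correct exponent is $n-1$.

**Theorem 3** (Additive error; Theorem 6.1). *Fix $n\ge2$. Additive error $\varepsilon$ can be achieved with $O(\varepsilon^{-(n-1)}m\log(1/\varepsilon))$ equilibrium queries. Achieving it with constant probability requires $\Omega(\varepsilon^{-(n-1)})$ value, demand or equilibrium queries, already for $m=O(\log^2(1/\varepsilon))$.*

| Setting | Ezra et al. [7] | This paper |
|---|---|---|
| Two agents, any finite factor | NP-hard | $\Omega(2^{m/2})$ queries, tight up to $\mathrm{poly}(m)$ |
| Two agents, graph rewards | NP-hard gap $2^{\Theta(\sqrt m)}$ | NP-hard for every finite factor |
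| Two agents, number of critical contracts | $2^{\Omega(\sqrt m)}$ | $(2^{m/2}-1)^2$ for even $m$ (Remark 4.5) |
| Fixed $n$, additive error $\varepsilon$ | Exponent of $1/\varepsilon$ at most $n$ | Exponent exactly $n-1$ |

*Table 1: Worst-case bounds for supermodular rewards.*

### 1.3 Our Techniques

**One action per step.** Ezra et al. encode subsets by a Cantor-like family of contracts. They simulate each directed dependence by a three-edge path with increasing weights. We use their encoding and their anchor actions, but replace the paths by costs that decrease geometrically along the program. Later steps are then too light to disturb earlier ones. Separating scales in this way is a familiar method for simulating directed computation in symmetric threshold networks; see, for example, [10].

**Feedback from the output.** The last step is now the lightest action, yet the whole reward must depend on it. We attach it to the anchors by a single chain of nearly indifferent actions, an extension of the path gadget of [7]. The anchors in turn support every step. If the last step fails, the chain, the anchors and the program all unravel. The anchors also confine the shares to a window of width $O(\Delta)$, so each link of the chain can amplify by a factor of order $1/\Delta$. For very small $\Delta$, three links suffice.

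**Hiding the profitable contract.** We design programs that recognize exponentially many disjoint regions of contracts and accept only one. As in [6, 7], we compare these instances with a common reference instance. Rewarding the set of steps associated with the hidden region would expose that region to binary search. We therefore give this reward only when no other region's set is present. A quadratic term restores supermodularity and ensures that a demand query tests at most one region.

## 2 Model and Preliminaries

The action set is $T=T_1\uplus\dots\uplus T_n$, with $m=|T|$. Agent $i$ chooses $S_i\subseteq T_i$ and pays the additive cost $c(S_i)$, where action costs are nonnegative. We write $S=\bigcup_iS_i$ and $S_{-i}=S\setminus T_i$. The reward $f:2^T\to[0,1]$ is monotone, satisfies $f(\emptyset)=0$, and is supermodular:
$$f(S\cup S')+f(S\cap S')\ge f(S)+f(S').$$
Dividing $f$ and $c$ by $f(T)$ preserves equilibria, so we describe our constructions before this normalization. For a nonnegative vector $t$, we write $\|t\|=\sum_it_i$.

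**Utilities and Equilibria.** Under a contract $\alpha\in[0,1]^n$, agent $i$ has utility $\alpha_if(S)-c(S_i)$ and the principal has utility $(1-\|\alpha\|)f(S)$. Equilibria are pure Nash equilibria. $\mathrm{OPT}$ is the largest principal utility over all contracts and their equilibria.

A contract is *feasible* if $\|\alpha\|\le1$. It is *profitable* if one of its equilibria gives the principal positive utility. When $\mathrm{OPT}>0$, any finite approximation must return a profitable contract. The *critical contract* of a profile is the coordinatewise least contract under which it is an equilibrium, if there is one.

**Oracle Access.** A *value query* returns $f(S)$. A *demand query* at prices $\pi$ returns all maximizers of $f(S)-\pi(S)$. An *equilibrium query* at a feasible contract returns all equilibria and their rewards. At an infeasible contract, it returns all principal-optimal equilibria. It is thus at least as informative as the optimal equilibria query of [7].

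We use the following known facts. Parts (a) and (b) rest on Topkis's theory [11] and are proved in [7, Sections 3.1 and 3.3]. Part (c) is the single-agent result of [2, 5]. Each computation takes polynomial time and $\mathrm{poly}(m)$ value queries.

**Fact 2.1.**

- *(a) Agent $i$ has a greatest best response $\mathrm{BR}_i^+(a,S_{-i})$ at every share $a$. It is nondecreasing in both arguments and can be computed.*
- *(b) Iterating greatest best responses from $T$ reaches the greatest equilibrium $S^+(\alpha)$ within $m$ rounds. The map $S^+$ is nondecreasing.*
- *(c) The convex function $a\mapsto\max_{X\subseteq T_i}\{af(X\cup S_{-i})-c(X)\}$ has at most $m$ breakpoints in $(0,1)$, and they can be listed.*

**Lemma 2.2.** *If $\alpha_i(f(S)-f(S\setminus D))\ge c(D)$ for all $i$ and all $D\subseteq S_i$, then $S\subseteq S^+(\alpha)$.*

*Proof.* Let $F(X)=\alpha_if(X\cup S_{-i})-c(X)$ and $B=\mathrm{BR}_i^+(\alpha_i,S_{-i})$. Then
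$$F(B\cup S_i)\ge F(B)+F(S_i)-F(B\cap S_i)\ge F(B),$$
so $S_i\subseteq B$. By monotonicity, every iterate in Fact 2.1(b) contains $S$. ∎

**Observation 2.3.** *If $g$ is nonnegative, monotone and supermodular, then so are $X\mapsto\mathbf 1[P\subseteq X]\,g(X)$ and $X\mapsto g(\{z:P_z\subseteq X\})$, for any sets $P$ and $P_z$.*

*Proof.* Only supermodularity needs checking. For the first function, use the supermodularity, monotonicity or nonnegativity of $g$ according as both, one or neither of the two sets contain $P$. For the second, the map $Y(X)=\{z:P_z\subseteq X\}$ satisfies $Y(X\cap X')=Y(X)\cap Y(X')$ and $Y(X\cup X')\supseteq Y(X)\cup Y(X')$. ∎

## 3 From Threshold Programs to Contracts

### 3.1 The Simulation Lemma

Fix $n\ge2$, a precision $\gamma\le1/(4n)$ and a width $\Delta\le1/(16n^2)$, both reciprocals of positive integers. Put $\delta=\gamma\Delta$ and $\rho=(1-\Delta)/n$. We parameterize contracts by $t\in\mathbb R^n$:
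$$\alpha_i(t)=\rho+\Delta t_i,\qquad 1-\sum_i\alpha_i(t)=\Delta\Big(1-\sum_it_i\Big).\tag{1}$$
Let $\varphi(\theta)=1/(\rho+\Delta\theta)$. This is the marginal reward per unit of cost that an agent with parameter $\theta$ requires. On $[-1,3]$ we have $1/(2n)\le\rho+\Delta\theta\le1$, and hence
$$\Delta\le-\varphi'\le4n^2\Delta,\qquad0\le\varphi''\le16n^3\Delta^2.\tag{2}$$

To keep encodings short, we replace $\varphi$ by an approximation on the grid $\Gamma=\gamma\mathbb Z\cap[0,3]$. A *table* is a strictly decreasing function $\psi:\Gamma\to\mathbb Q$ with $\varphi\le\psi\le\varphi+\delta$. Every table satisfies $\psi\le n/(1-\Delta)+\delta\le2n$. By (2), $\delta\lceil\varphi/\delta\rceil$ is a table, which we call the *rounded table*.

**Definition 3.1** (Threshold program). A program consists of a table $\psi$ and steps $1,\dots,M$. Step $j$ has an owner $o(j)\in[n]$ and a monotone supermodular function $p_j:2^{[j-1]}\to\mathbb Q_{\ge0}$ with $p_j(\emptyset)\le2n$. We abbreviate $p_j(X\cap[j-1])$ to $p_j(X)$. On input $t\in\Gamma^n$, the set $X(t)$ of steps that *fire* is defined recursively by
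$$j\in X(t)\iff p_j(X(t))\ge\psi(t_{o(j)}).$$
The program *accepts* $t$ if step $M$ fires. A number $V\ge1$ is a *spread bound* if $p_j([j-1])-p_j(\emptyset)\le V\Delta$ for all $j$.

A program with spread bound $V$ is *bipartite* if $n=2$, $V\Delta\le1/2$, and each $p_j$ is an affine function of the indicators of earlier steps owned by the other agent.

**Lemma 3.2** (Simulation). *Take a program with $M$ steps and spread bound $V$. Put $\eta=\gamma/(2V)$ and $\lambda=1/(4n\Delta)$. Let $L\ge3$ be the least integer with*
$$\lambda^{L-2}\ge\frac{48n^3}{\gamma\eta^M}.\tag{3}$$
*There is a supermodular instance with $M+L+n-1$ actions, all of positive cost, with the following properties.*

1. *If the program accepts $t$, then $f(S^+(\alpha(t)))\ge f(T)/2$.*
2. *Suppose a feasible contract $\alpha(\tau)$, with $\tau\in\mathbb R^n$, has a nonempty equilibrium. Let $\hat\tau_i=\gamma(\lceil\tau_i/\gamma\rceil+2)$. Then $\hat\tau\in\Gamma^n$, $\|\hat\tau\|\le1+3n\gamma$, and the program accepts $\hat\tau$.*

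*For a bipartite program, $f$ can be taken to be a bipartite graph reward.*

### 3.2 Construction of the Instance

Let $w_\ell=\delta\eta^M\lambda^{\ell-1}$ for $1\le\ell\le L+1$, and let $W=w_{L+1}$. We have $\lambda\ge4n$, and (3) gives $W\ge3n/\Delta$.

**Actions and costs.** Step $j$ becomes an action of agent $o(j)$ with cost $c_j=\eta^j$. Each agent $i$ has an *anchor* $u_i$. We write $U=\{u_1,\dots,u_n\}$ and $U_{-i}=U\setminus\{u_i\}$.

There is also a *chain* $b_0,b_1,\dots,b_L$, whose owners alternate between $o(M)$ and one other agent. Here $b_0$ is step $M$, the actions $b_1,\dots,b_{L-1}$ are new, and $b_L$ is the anchor of its owner. For $1\le\ell\le L$, set $c(b_\ell)=\rho(w_\ell+w_{\ell+1})$. Each remaining anchor costs $\rho W$.

**Reward.** Define
$$f(S)=W\,\mathbf 1[U\subseteq S]+\sum_{\ell=1}^Lw_\ell\,\mathbf 1[b_{\ell-1},b_\ell\in S]+\sum_{j=1}^Mh_j(S),$$
$$h_j(S)=c_j\,\mathbf 1[\{j\}\cup U_{-o(j)}\subseteq S]\;p_j(S).$$
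We call the terms other than the $h_j$ *frame terms*. All terms are monotone and supermodular by Observation 2.3.

To obtain a graph reward from a bipartite program, use instead
$$h_j(S)=c_j\,\mathbf 1[j\in S]\,\big(\mathbf 1[U_{-o(j)}\subseteq S]\,p_j(\emptyset)+p_j(S)-p_j(\emptyset)\big).$$
Then $f$ is a nonnegative combination of edges between $T_1$ and $T_2$. The two versions agree whenever $U\subseteq S$. In both,
$$\sum_jh_j(T)\le2\eta(2n+V\Delta)\le3n\gamma\le\delta W.\tag{4}$$
Consequently $f(T)\le W(1+\frac1{\lambda-1}+\delta)\le2W$.

### 3.3 Completeness and Soundness

*Proof of Lemma 3.2(1).* Let $\alpha=\alpha(t)$, and let $S$ consist of $X(t)$, the anchors and $b_1,\dots,b_{L-1}$. Since $t$ is accepted, $b_0\in S$. Suppose agent $i$ drops a set $D\subseteq S_i$.

For each step $j\in D$, the term $h_j$ falls to zero from $c_jp_j(S)\ge c_j\psi(t_i)\ge c_j/\alpha_i$. For each other action $e\in D$, the frame terms containing $e$ fall to zero. Their total weight is $c(e)/\rho\ge c(e)/\alpha_i$.

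No frame term contains two actions of the same agent, so no loss is counted twice. No term increases. Thus $\alpha_i(f(S)-f(S\setminus D))\ge c(D)$. Lemma 2.2 gives $f(S^+(\alpha))\ge f(S)\ge W\ge f(T)/2$. ∎

*Proof of Lemma 3.2(2).* Let $S\ne\emptyset$ be an equilibrium of $\alpha=\alpha(\tau)$. For $e\in S_i$, put $d(e)=f(S)-f(S\setminus\{e\})$. Since agent $i$ does not gain by dropping $e$,
$$c(e)\le\alpha_i\,d(e)\le d(e).\tag{5}$$

**1. All anchors are present.** Suppose $U\not\subseteq S$. By (4), an anchor $u\in S$ would have
$$d(u)\le w_L+\delta W\le\Big(\frac1{4n}+\delta\Big)W<\rho W\le c(u).$$
So $S$ contains no anchor, and in particular $b_L\notin S$. If $1\le\ell<L$ and $b_{\ell+1}\notin S$, then $b_\ell\in S$ would give $d(b_\ell)\le w_\ell<\rho w_{\ell+1}\le c(b_\ell)$. Hence $S$ consists only of steps.

In the first version of the reward, every $j\in S$ now has $d(j)=0$. In the bipartite version, $d(j)\le V\Delta\sum_{j'\ge j}c_{j'}<c_j$. Both contradict (5), so $U\subseteq S$.

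**2. The shares lie in a narrow window.** By (4),
$$d(u_i)\le c(u_i)/\rho+\delta W\le(1+\delta)c(u_i)/\rho.$$
Thus (5) gives $\alpha_i\ge\rho(1-\delta)$. It follows that $\tau_i\ge-\gamma$ and $\alpha_i\ge(1-2\Delta)/n$ for all $i$. Feasibility then gives
$$\alpha_i\le\frac{1+2(n-1)\Delta}{n}.\tag{6}$$
Feasibility also gives $\sum_i\tau_i\le1$. Hence $\hat\tau\ge0$ and $\|\hat\tau\|\le1+3n\gamma<2$, so $\hat\tau\in\Gamma^n$.

**3. The whole chain is present.** Suppose $b_\ell\in S$ and $b_{\ell-1}\notin S$, where $1\le\ell\le L$. Then $d(b_\ell)\le(1+\Delta)w_{\ell+1}$, using (4) when $\ell=L$. Also $c(b_\ell)=\rho(1+4n\Delta)w_{\ell+1}$. So (5) and (6) imply
$$(1-\Delta)(1+4n\Delta)\le(1+2(n-1)\Delta)(1+\Delta).$$
The left side is at least $1+(4n-2)\Delta$ and the right side is at most $1+2n\Delta$. This is impossible for $n\ge2$. Starting from $b_L\in S$, we conclude that step $M$ belongs to $S$.

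**4. Every step in $S$ fires.** Let $j\in S$ be a step owned by $i$. Dropping $j$ removes $h_j(S)=c_jp_j(S)$. If $j<M$, the other terms lose at most
$$V\Delta\sum_{j'>j}c_{j'}\le2\eta V\Delta c_j=\delta c_j.$$
If $j=M$, they lose $w_1=\delta c_M$. By (5), $p_j(S)\ge\varphi(\tau_i)-\delta$. Since $\hat\tau_i\ge\tau_i+2\gamma$, (2) gives
$$p_j(S)\ge\varphi(\hat\tau_i)+\delta\ge\psi(\hat\tau_i).$$
Induction on $j$ and the monotonicity of $p_j$ now show that $S\cap[M]\subseteq X(\hat\tau)$. In particular, step $M$ fires. ∎

## 4 Oracle Rewards: The Complexity of Finite Approximation

**Theorem 4.1.** *Let $n\ge2$ and $m\ge2n+3$. Put $k=\lfloor(m-3)/n\rfloor-1$ and $N=\binom n{\lfloor n/2\rfloor}^k$. For every randomized algorithm making at most $Q$ value, demand and equilibrium queries, there is a supermodular instance with $n$ agents, $m$ actions and $\mathrm{OPT}>0$ on which it outputs a profitable contract with probability at most $(Q+1)/N$. All costs and rewards are rationals with $O(m^2)$ bits.*

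**Theorem 4.2.** *For supermodular rewards, a deterministic algorithm finds an optimal contract and equilibrium in at most $2^{(1-1/n)m}$ rounds, each using polynomial time and $\mathrm{poly}(m)$ value queries. A randomized algorithm with $Q$ such rounds always obtains nonnegative utility, and is optimal with probability at least $\min\{1,Q\,2^{-(1-1/n)m}\}$.*

For $n=2$ we have $N\ge2^{m/2-3}$, so these two results give Theorem 1.

### 4.1 Hiding a Target

Fix a *resolution* $r$, the reciprocal of a positive integer, and set $\gamma=r/(4n)$. Call $t\in\Gamma^n$ *admissible* if $\|t\|<1+r$. The input $\hat\tau$ in Lemma 3.2(2) is always admissible.

We specify a step $j$ by a list of *rules* $(P,\theta)$, where $P\subseteq[j-1]$, $\theta\in\Gamma$, and at most one rule has $P=\emptyset$. The list defines
$$p_j(X)=\psi(3)+\sum_{(P,\theta)}(\psi(\theta)-\psi(3))\,\mathbf 1[P\subseteq X].$$
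A rule is *enabled* if $P\subseteq X(t)$. If $(P,\theta)$ is the only enabled rule, the step fires exactly when $t_{o(j)}\ge\theta$.

**Definition 4.3** (Locator). A locator is a program specified by rules, together with a set $Z\subseteq\Gamma^n$ of *targets* and a set of steps $P_z$ for each $z\in Z$. Every target has $\|z\|=1-r$. For every admissible $t$, we require that $P_z\subseteq X(t)$ if and only if $z\le t$, and that this holds for at most one target.

**Lemma 4.4.** *Take a locator with $2\le|Z|\le K$ and at most $K$ rules per step. By appending one step and applying Lemma 3.2 with $V=26n^2K^2$, one obtains instances $(f_z)_{z\in Z}$ with common actions and costs, each with $\mathrm{OPT}\ge\Delta r/2$ after normalization. For every randomized algorithm making at most $Q$ queries, on some $f_z$ it outputs a profitable contract with probability at most $(Q+1)/|Z|$. This remains true after adding positive-cost actions that do not affect the reward.*

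*Proof.* Let $\kappa=\psi(0)-\psi(3)$. By (2), $0<\kappa\le13n^2\Delta$. Let $Y(X)=\{z:P_z\subseteq X\}$. The appended step $M$ belongs to agent 1. In the reference program and in the program for $z$, its functions are respectively
$$p_M^\star(X)=\psi(3)+3\kappa\binom{|Y(X)|}2,\qquad p_M^z(X)=p_M^\star(X)+\kappa\,\mathbf 1[Y(X)=\{z\}].$$

The function $Y\mapsto3\binom{|Y|}2+\mathbf 1[Y=\{z\}]$ is monotone. It is supermodular because, on incomparable sets $Y$ and $Y'$, its first term satisfies the supermodular inequality with slack $3|Y\setminus Y'|\,|Y'\setminus Y|\ge3$. By Observation 2.3, these are valid programs. Every $p_j$ varies by at most $2K^2\kappa$, so $V$ is a spread bound.

On an admissible input, $|Y(X(t))|\le1$ and $0\le t_1<3$. So the reference program rejects, and the program for $z$ accepts exactly when $z\le t$.

Let $f_\star$ and $f_z$ be the resulting rewards, using the first version of $h_j$. They satisfy
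$$f_z(S)=f_\star(S)+\beta\,\mathbf 1[S\in\mathcal B_z],\qquad\mathcal B_z=\{S\supseteq\{M\}\cup U_{-1}:Y(S)=\{z\}\},$$
where $\beta=c_M\kappa$. The families $\mathcal B_z$ are disjoint. None contains $T$, so all the instances have the same normalization. Lemma 3.2(1) at $t=z$ and (1) give $\mathrm{OPT}\ge\Delta r/2$.

We show that each query distinguishes $f_z$ from $f_\star$ for at most one $z$.

**Value queries.** This follows from the disjointness of the $\mathcal B_z$.

**Demand queries.** Let $F=f_\star-\pi$ and $\mu=\max F$. If the answer under $f_z$ differs from the reference answer, some $S\in\mathcal B_z$ has $F(S)\ge\mu-\beta$. Suppose the same holds for $S'\in\mathcal B_{z'}$ with $z'\ne z$.

In the reference instance, $h_M$ equals $c_M\psi(3)$ on $S$, $S'$ and $S\cap S'$. It is larger by at least $3\beta$ on $S\cup S'$. All other terms of $F$ are supermodular, so
$$2\mu\ge F(S\cup S')+F(S\cap S')\ge F(S)+F(S')+3\beta\ge2\mu+\beta,$$
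a contradiction.

**Equilibrium queries.** No agent produces reward alone, so $\emptyset$ is always an equilibrium. Costs are positive, so every other equilibrium has positive reward. At an infeasible contract, the answer is therefore $\{\emptyset\}$ in every instance.

At a feasible contract $\alpha(\tau)$, Lemma 3.2(2) shows that $f_\star$ has only the empty equilibrium. The same holds for $f_z$ unless $\hat\tau$ is admissible and $z\le\hat\tau$, which happens for at most one $z$. In particular, any fixed contract is profitable for at most one $z$.

**Counting.** Fix the algorithm's random choices and answer its first $Q$ queries according to $f_\star$. For all but at most $Q$ targets, the execution on $f_z$ is identical. Its output is profitable for at most one of those targets. So the algorithm succeeds on at most $Q+1$ targets, and averaging over the random choices proves the bound. Dummy actions occur in no equilibrium and affect none of these arguments. ∎

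### 4.2 A Locator with Few Steps

For two agents, the next construction follows the Cantor encoding of [7]. For more agents, each level selects half of the team.

*Proof of Theorem 4.1.* Let $s=\lfloor n/2\rfloor$, $r_\ell=(2s+1)^{-\ell}$ and $r=r_k$. The steps are the pairs $(\ell,i)\in[k]\times[n]$ in lexicographic order, and agent $i$ owns $(\ell,i)$.

We build a tree of vectors. Its root is $0$, with $P_0=\emptyset$. A node $a$ at level $\ell-1$ has one child for each $I\subseteq[n]$ of size $s$:
$$a'=a+2r_\ell\mathbf 1_I,\qquad P_{a'}=P_a\cup\{(\ell,i):i\in I\}.$$
Nodes at level $\ell$ have coordinate sum $1-r_\ell$. Step $(\ell,i)$ has the rule $(P_a,\,a_i+2r_\ell)$ for every node $a$ at level $\ell-1$. The targets are the $N$ nodes at level $k$.

Fix an admissible $t$, and call a node $a$ *live* if $a\le t$. We claim that each level has at most one live node, and that $P_a\subseteq X(t)$ exactly when $a$ is live.

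The claim holds at the root. Assume it at level $\ell-1$. A child of a non-live node is not live, and its set is not contained in $X(t)$. If $a$ is the live node at level $\ell-1$, only its rules are enabled at level $\ell$. Hence $(\ell,i)$ fires exactly when $t_i\ge a_i+2r_\ell$. This proves the equivalence for the children of $a$. If two children were live, at least $s+1$ coordinates would pass this test, and then
$$\|t\|\ge1-r_{\ell-1}+2(s+1)r_\ell=1+r_\ell\ge1+r.$$
This contradicts admissibility and proves the claim. Taking $t$ to be a target also shows that the targets are distinct vectors. We therefore have a locator.

Apply Lemma 4.4 with the rounded table, $K=N$ and $M=nk+1$. The numbers $\gamma$, $V$, $\eta$ and $M$ do not depend on $\Delta$. We may thus choose
$$\Delta=\frac{\gamma\eta^M}{192n^4},\tag{7}$$
which makes (3) hold with $L=3$. The instance has $n(k+1)+3\le m$ actions, and we pad it with dummy actions.

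Finally, $1/\eta$ is an integer of size $2^{O(m)}$, and $1/\Delta$ and $\lambda$ are integers of size $2^{O(m^2)}$. All costs and rewards are multiples of $\delta\eta^M\Delta/n$ and are at most $2^{O(m^2)}$. This gives the bound on the encoding length. ∎

### 4.3 A Matching Algorithm for Two Agents

The algorithm guesses the actions of all agents but one, and solves a single-agent problem for the remaining agent.

*Proof of Theorem 4.2.* Assume $|T_1|\ge m/n$. Let $\Lambda_i(S_{-i})$ consist of $0$, $1$ and the breakpoints in Fact 2.1(c).

A round takes a set $B\subseteq T\setminus T_1$ and forms the candidates $B\cup\mathrm{BR}_1^+(a,B)$ for $a\in\Lambda_1(B)$. For a candidate $S$, the shares at which $S_i$ is a best response are those at which its utility line touches the convex function in Fact 2.1(c). If there is such a share, the least one lies in $\Lambda_i(S_{-i})$. So we can compute the critical contract of $S$, or find that none exists. The algorithm runs a round for every $B$. It returns the best pair found, including $(0,S^+(0))$ in the comparison.

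Some optimal pair has the form $(\alpha,S)$ with $\alpha$ feasible and $S=S^+(\alpha)$. Consider the round $B=S_{-1}$, and let $a$ be the largest element of $\Lambda_1(B)$ with $a\le\alpha_1$. Either $a=\alpha_1$, or $\alpha_1$ is interior to a linear piece starting at $a$. In both cases $S_1$ is a best response at $a$. Hence
$$S_1\subseteq\mathrm{BR}_1^+(a,B)\subseteq\mathrm{BR}_1^+(\alpha_1,B)=S_1.$$
So $S$ is a candidate, and its critical contract is at most $\alpha$. This proves optimality. The randomized algorithm runs the rounds for $Q$ distinct sets $B$ chosen uniformly at random, or for all sets if there are fewer than $Q$. ∎

**Remark 4.5** (Critical contracts). The number of critical contracts can be far larger than $2^{m/2}$. Give each of two agents $k=m/2$ actions with costs $1,2,\dots,2^{k-1}$, and take the bipartite graph reward $f(S)=c(S_1)c(S_2)$. Agent 1's utility is $(\alpha_1c(S_2)-1)c(S_1)$, and symmetrically for agent 2. Every profile with both parts nonempty therefore has critical contract $(1/c(S_2),1/c(S_1))$. These $(2^{m/2}-1)^2$ contracts are distinct. Exponential behavior with two parameters also occurs for monotone parametric minimum cuts [1].

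## 5 Explicit Rewards: Inapproximability for Bipartite Graphs

ETH implies that 3-SAT with $k$ variables and $q$ clauses has no deterministic $2^{o(k+q)}$-time algorithm [9].

**Theorem 5.1.** *A 3-CNF formula with $k$ variables and $q\ge1$ clauses can be transformed in polynomial time into a two-agent instance with a bipartite graph reward and at most $9k+3q+8$ actions. If the formula is satisfiable, then $\mathrm{OPT}\ge9^{-k}/(2304q)$. Otherwise $\mathrm{OPT}=0$.*

*Consequently, deciding whether $\mathrm{OPT}>0$ is NP-complete for these instances. Under ETH, no deterministic finite approximation runs in time $2^{o(m)}$ times a polynomial in the input size.*

*Proof.* Set $r=3^{-k}$, $\gamma=r/8$, $V=144q$ and $\Delta=\gamma/V$. Let $\psi$ be the affine function on $\mathbb R$ that agrees with $\varphi$ at $0$ and $3$. By (2), its slope lies in $[-16\Delta,-\Delta]$. On $[0,3]$,
$$0\le\psi-\varphi\le\tfrac98\max\varphi''\le144\Delta^2\le\delta.$$
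So $\psi$ restricts to a table.

**The program.** We describe step $j$ by a threshold $\theta_j(X)$ and put $p_j=\psi\circ\theta_j$. The step fires exactly when $t_{o(j)}\ge\theta_j(X(t))$. Below, the name of a step also denotes its indicator. The steps $x_1,y_1,\dots,x_k,y_k$ come first, followed by the remaining rows in order.

| Step | Owner | Threshold |
|---|---|---|
| $x_\ell$ | 1 | $1-3^{-\ell}-\sum_{h<\ell}2\cdot3^{-h}y_h$ |
| $y_\ell$ | 2 | $1-3^{-\ell}-\sum_{h<\ell}2\cdot3^{-h}x_h$ |
| $x'_\ell$ | 2 | $3-3x_\ell$ |
| $g_C$, for each clause $C$ | 1 | $3-3\sum_{\ell\text{ positive in }C}x'_\ell-3\sum_{\ell\text{ negated in }C}y_\ell$ |
| output | 2 | $3q-3\sum_Cg_C$ |

Each threshold is nonincreasing, lies in $[0,3q]$ at $X=\emptyset$, and varies by at most $9q$. Hence $0<2-48q\Delta\le p_j(\emptyset)\le4$, and $V$ is a spread bound. Since $V\Delta=\gamma$, the program is bipartite. On admissible inputs, the last three rows compute a copy, an OR and an AND.

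**Soundness.** On an admissible input, $x_\ell$ and $y_\ell$ never both fire. At the first index where they did, adding their thresholds would give
$$t_1+t_2\ge2-2\cdot3^{-\ell}-\sum_{h<\ell}2\cdot3^{-h}=1+3^{-\ell}\ge1+r.$$
If an admissible input is accepted, setting variable $\ell$ to true exactly when $x_\ell$ fires therefore satisfies the formula. By Lemma 3.2(2), an unsatisfiable formula gives $\mathrm{OPT}=0$.

**Completeness.** Let $H$ be the set of true variables in a satisfying assignment. Take
$$t_1=\sum_{h\in H}2\cdot3^{-h},\qquad t_2=\sum_{h\in[k]\setminus H}2\cdot3^{-h}.$$
Then $\|t\|=1-r$. Suppose the pairs before $\ell$ have fired according to $H$. The threshold of $x_\ell$ is then $2\cdot3^{-\ell}+\sum_{h\in H,\,h<\ell}2\cdot3^{-h}$, so $x_\ell$ fires if $\ell\in H$. Symmetrically, $y_\ell$ fires if $\ell\notin H$. The two never fire together, so by induction all pairs follow $H$, and $t$ is accepted. Lemma 3.2(1) gives $\mathrm{OPT}\ge\Delta r/2=9^{-k}/(2304q)$.

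**Size.** We have $M=3k+q+1$ and $\lambda=18q/\gamma$. Thus $1/\eta=16\lambda\le\lambda^2$ and $384/\gamma\le\lambda^2$. By (3), $L\le2M+4$, so $m\le3M+5$. All weights and costs are computable in polynomial time.

For membership in NP, guess the profile and compute its critical contract as in Section 4.3. A finite approximation decides whether $\mathrm{OPT}>0$, which gives the consequence under ETH. ∎

The Strong Exponential Time Hypothesis (SETH) implies that, for every $\varepsilon>0$, CNF satisfiability on $k$ variables has no deterministic algorithm with running time $2^{(1-\varepsilon)k}$ times a polynomial in the formula size.

**Corollary 5.2.** *Assume SETH and let $\varepsilon>0$. For two agents and a monotone supermodular reward given by a circuit, no deterministic algorithm decides whether $\mathrm{OPT}>0$ in time $2^{(1/2-\varepsilon)m}$ times a polynomial in the input size.*

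*Proof.* Given a CNF formula on $k$ variables, keep $r$, $\gamma$, the affine table and the steps $x_\ell,y_\ell$ above. For $H\subseteq[k]$, let $P_H=\{x_\ell:\ell\in H\}\cup\{y_\ell:\ell\notin H\}$, and let $Y(X)=\{H:P_H\subseteq X\}$. Append a step with function
$$\psi(3)+3\kappa\binom{|Y(X)|}2+\kappa\,\mathbf 1[Y(X)=\{H\}\text{ for a satisfying }H].$$
As in Lemma 4.4, this function is monotone and supermodular, and $V=104\cdot4^k$ is a spread bound. It is computable in polynomial time because $|Y(X)|=\prod_\ell(x_\ell+y_\ell)$.

Choose $\Delta$ by (7). Then $144\Delta\le\gamma$, so the affine function is still a table. By the preceding proof, some admissible input is accepted only if the formula is satisfiable, and a satisfying assignment gives an accepted input with $\|t\|=1-r$. Lemma 3.2 yields an instance with $m=2k+5$ whose optimum is positive exactly when the formula is satisfiable. ∎

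## 6 Additive Approximation for Small Teams

**Theorem 6.1.** *Fix $n\ge2$ and let $0<\varepsilon\le1/(256n^2)$. Implicit constants may depend on $n$.*

1. *For supermodular rewards, a deterministic algorithm obtains utility at least $\mathrm{OPT}-\varepsilon$ with $O(\varepsilon^{-(n-1)}m\log(1/\varepsilon))$ computations of $S^+$ at feasible contracts.*
2. *For every randomized algorithm making at most $Q$ value, demand and equilibrium queries, there is a supermodular instance with $O(\log^2(1/\varepsilon))$ actions on which it obtains utility at least $\mathrm{OPT}-\varepsilon$ with probability at most $(Q+1)(256n^3\varepsilon)^{n-1}$.*

**Proof overview.** The tree in Section 4.2 discards a constant fraction of the simplex at every level, which loses a power of $\varepsilon$. We instead follow a dyadic grid and allow several live nodes per level. Live nodes are close together, so a constant number of colors separates them. We also keep $\Delta$ constant and use a longer chain.

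*Proof of part 1.* Let $R=\lceil n/\varepsilon\rceil$, and consider the feasible contracts whose shares are multiples of $1/R$. As observed in [7], one of them has utility at least $\mathrm{OPT}-\varepsilon$. If $\mathrm{OPT}\le\varepsilon$, the zero contract suffices. Otherwise, rounding an optimal contract upward preserves feasibility, can only enlarge $S^+$, and raises the total share by at most $\varepsilon$.

Fix $\alpha_2,\dots,\alpha_n$, in at most $(R+1)^{n-1}$ ways. As $\alpha_1$ increases, $S^+$ changes at most $m$ times. Binary search finds the first grid point of every constant stretch with $O(m\log R)$ computations. These points include a best grid contract. ∎

*Proof of part 2.* Let $k$ be the largest integer with $2^{-k}\ge64n^2\varepsilon$, so $k\ge2$. Set $r=2^{-k}$ and $\Delta=1/(16n^2)$, and use the rounded table.

**The program.** For $0\le\ell\le k$, the nodes at level $\ell$ are
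$$\mathcal N_\ell=\{a\in\mathbb Z_{\ge0}^n:2^\ell-n\le\|a\|\le2^\ell-1\}.$$
Nodes at different levels are regarded as distinct. We have $\mathcal N_0=\{0\}$. For $\ell\ge1$, the *parent* of $a\in\mathcal N_\ell$ is $a^-=\lfloor a/2\rfloor$. It lies in $\mathcal N_{\ell-1}$, because $(\|a\|-n)/2\le\|a^-\|\le\|a\|/2$.

The *color* $\chi(a)$ is the vector $a$ reduced modulo $2n+2$. For every level $\ell\ge1$, color $\chi$ and agent $i$, create a step $(\ell,\chi,i)$ owned by $i$. Order the steps by level. The root has $P_0=\emptyset$. For $a\in\mathcal N_\ell$ with $\ell\ge1$, set
$$P_a=P_{a^-}\cup\{(\ell,\chi(a),i):i\in[n]\},$$
and give each step $(\ell,\chi(a),i)$ the rule $(P_{a^-},\,2^{-\ell}a_i)$. Nodes at level 1 have distinct colors, so each step has at most one rule with an empty set.

**The locator property.** Fix an admissible $t$, and call $a\in\mathcal N_\ell$ *live* if $a\le2^\ell t$. The vector $\bar a=\lfloor2^\ell t\rfloor$ has $\|\bar a\|<2^\ell+1$, and hence $\|\bar a\|\le2^\ell$. A live node therefore satisfies $0\le\bar a_i-a_i\le n$ for every $i$. It follows that two nodes of the same level with live parents differ by at most $2n+1$ in each coordinate. If they have the same color, they are equal.

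We show by induction on the level that $P_a\subseteq X(t)$ exactly when $a$ is live. This holds at the root. If $a^-$ is not live, both statements fail. If $a^-$ is live, then the rule contributed by $a$ is the only enabled rule of $(\ell,\chi(a),i)$. This step fires exactly when $t_i\ge2^{-\ell}a_i$, which completes the induction.

The targets are the vectors $z=2^{-k}a$, with $P_z=P_a$, where $a\in\mathcal N_k$, $\|a\|=2^k-1$, and $a_2,\dots,a_n$ are even. Two distinct such vectors $a$ have the same sum and the same parities. Their coordinatewise maximum thus has sum at least $2^k+1$, so no admissible input dominates two targets. We have a locator.

**Counting.** The choice of $k$ gives $2^{k-1}>1/(256n^2\varepsilon)$. Hence
$$|Z|=\binom{2^{k-1}+n-2}{n-1}\ge\frac{2^{(k-1)(n-1)}}{(n-1)!}\ge(256n^3\varepsilon)^{-(n-1)}.$$
Also $|Z|\ge2$, since $k\ge2$.

Apply Lemma 4.4 with $K=2^{kn}$. We have $M=kn(2n+2)^n+1=O(k)$ and $\log(1/\eta)=O(k)$. By (3), $L=O(k^2)$, so the instances have $O(\log^2(1/\varepsilon))$ actions. Each has $\mathrm{OPT}\ge\Delta r/2\ge2\varepsilon$. A contract with utility at least $\mathrm{OPT}-\varepsilon$ is therefore profitable, and Lemma 4.4 gives the stated bound. ∎
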